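# SIEVE ESTIMATION OF MOMENT-NORMALIZED INTERVAL-CENSORED MIXED PROPORTIONAL HAZARD MODELS: INCONSISTENCY AND THE EXACT PROBABILITY LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bierens (2008) estimates the interval-censored mixed proportional hazard model over a sieve of squared Legendre polynomials, and proposes to fix location and scale by penalizing two moments. I show that this estimator can be inconsistent in correctly specified, identified models, and I derive its limit. The covariates are normal, or more generally log-concave with tails of the type $\exp(-\|x\|^r)$, $r>1$. The heterogeneity $V$ has a finite mean and a power-law lower tail compatible with Bierens' parameter space. The parameter bounds are wide enough, and the polynomial order diverges, for example at any polynomial rate. Then the estimator is consistent if and only if $\mathrm{Var}(\ln V)\ge\pi^2/2$. Otherwise the slope estimator converges to exactly half the structural coefficient. This happens under gamma heterogeneity with any variance in $(0,2)$, which includes the ordered logit model. If the $k$-th Legendre coefficient is bounded by a large multiple of $k^{-1/2}(\ln k)^{-q}$ and the true distribution satisfies this bound, the failure persists for $q\le3/2$ and disappears for $q>3/2$.

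## 1 INTRODUCTION

A mixed proportional hazard model whose duration is only recorded in intervals is an ordered probability model with an unknown error distribution $F$. Once $F$ is left unrestricted, its location and scale have to be normalized. Bierens (2008) writes $F(x)=1-H(\exp(-e^x))$, models the density of $H$ as a squared Legendre series, and offers two penalties for the normalization. One fixes two quantiles of $F$ and the other fixes two moments. His Theorem 12 states consistency of the penalized sieve maximum likelihood estimator, however fast or slowly the polynomial order grows.

In this paper I will show that under the moment penalty the conclusion of that theorem fails for a textbook specification of the interval-censored mixed proportional hazard (ICMPH) model, namely gamma heterogeneity with normal covariates. For example, if the data come from an ordered logit model with normal covariates, and the parameter bounds are wide enough, the slope estimator converges to $1/\sqrt2$ times its target. I will also determine by how much the parameter space must be reduced to restore consistency.

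The mechanism is as follows. With a polynomial of order $n$, the right tail of $F$ ends near $\ln\ln n$, whereas the left tail can reach as far as $-2\ln n$. Shrinking the slope keeps more observations away from the short right tail. It also lowers the variance of the fitted $F$, but the missing variance can be supplied by a mass of order $(\ln n)^{-2}$ at the far left. Both defects cost very little likelihood. The two costs balance when the slope is half the structural coefficient.

The idea that a small remote mass can change a moment at will is due to Bahadur and Savage (1956). Gallant and Nychka (1987) control tails through weighted Sobolev norms, and Freyberger and Masten (2019) stress that a parameter space has to be closed in the consistency norm. These considerations cast doubt on a consistency proof, but they do not tell whether the estimator actually fails, or what it converges to. Indeed, it turns out to be consistent if the heterogeneity is large enough.

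Bierens (2014) gives sufficient conditions for consistency and asymptotic normality of related sieve estimators. Ruud (1983) obtains slopes that are consistent up to scale under a misspecified error distribution, whereas here the model is correct. Hahn (1994) and Ishwaran (1996) show that the structural scale can be estimated only slowly in Weibull mixtures, and Brinch (2011) extends identification under interval-censoring. To my knowledge the inconsistency and the limit derived here are new.

The paper is organized as follows. Section 2 sets up the model and the estimator. In Section 3 I will determine which heterogeneity distributions belong to Bierens' compact space. Section 4 contains the main result, and in Section 5 I will locate the threshold for consistency. Section 6 concludes. The main argument is given in the text, and the remaining proofs are in the Appendix.

## 2 THE MODEL AND THE SIEVE ESTIMATOR

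### 2.1 The ICMPH Model

Let $T$ be a duration, $X\in\mathbb R^K$ a vector of covariates, and $V$ a heterogeneity variable independent of $X$. For given times $0<b_1<\dots<b_M$, with $M\ge1$,
$$P[T>b_i\mid X,V]=\exp\left(-V\exp(\beta_*'X+a_i)\right),$$
where $\beta_*\ne0$ is the structural coefficient and $a_1<\dots<a_M$. The data are $N$ independent copies of $(X,J)$, where $J=i$ if $b_{i-1}<T\le b_i$, with $b_0=0$ and $b_{M+1}=\infty$.

Let $W=\ln\mathcal E-\ln V$, with $\mathcal E$ an independent unit exponential variable. Denote its c.d.f., density and mean by $F_*$, $f_*$ and $\mu$. With $Z=\beta_*'X$ we have $P[T\le b_i|X]=F_*(Z+a_i)$. Write $P_i^0=P[J=i|X]$.

**Assumption 1.** $E[V]<\infty$, and for some $\nu>0$ the ratio $P[V\le v]/v^\nu$ is bounded away from zero and infinity on $(0,1]$.

**Assumption 2.** $X$ has a log-concave density $f_X$ on $\mathbb R^K$. For some norm $\|\cdot\|$ and some $r>1$, $-\ln f_X(x)/\|x\|^r\to1$ as $\|x\|\to\infty$.

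Gamma distributions with shape $\nu$ satisfy Assumption 1. All nondegenerate normal distributions satisfy Assumption 2, with $r=2$. The variance of $W$ is $\kappa^2\pi^2/6$, where
$$\kappa=\sqrt{1+6\,\mathrm{Var}(\ln V)/\pi^2}\in(1,\infty).$$

### 2.2 Normalization via Moment Conditions

A c.d.f. $H$ on $[0,1]$ will always be paired with $F(x)=1-H(\exp(-e^x))$. For $\theta=(\alpha,\beta,H)$ the model probabilities are
$$P_i(\theta)=F(\beta'X+\alpha_i)-F(\beta'X+\alpha_{i-1}),\qquad i=1,\dots,M+1,$$
with $\alpha_0=-\infty$ and $\alpha_{M+1}=\infty$. Parameter points are compared by the Euclidean distance in $(\alpha,\beta)$ and the sup distance in $H$.

The moment conditions (73)–(74) in Bierens (2008) require $F$ to have the mean $-\gamma$ and the variance $\pi^2/6$ of $\ln\mathcal E$, where $\gamma$ is Euler's constant. The corresponding penalty is, for an integer $\ell\ge1$,
$$\Pi(H)=\left(\int x\,dF+\gamma\right)^{2\ell}+\left(\int x^2dF-\gamma^2-\frac{\pi^2}6\right)^{2\ell}.$$

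For $t>0$ define $\theta(t)=(\alpha(t),\beta(t),H^{(t)})$ by
$$\beta(t)=\beta_*/t,\qquad \alpha_i(t)=(a_i-\mu)/t-\gamma,$$
with $H^{(t)}$ paired with the c.d.f. $F^{(t)}$ of $(W-\mu)/t-\gamma$. Every $\theta(t)$ yields the true probabilities $P_i^0$. The mean of $F^{(t)}$ is $-\gamma$, and its variance falls short of $\pi^2/6$ by
$$\Delta(t)=\frac{\pi^2}{6}\left(1-\frac{\kappa^2}{t^2}\right).$$
Thus $\theta(\kappa)$ is the true parameter. It is the one identified by Theorem 7 in Bierens (2008).

### 2.3 The Estimator

Let $\rho_k$ be the orthonormal Legendre polynomials on $[0,1]$. For $q>1/2$ and $c>0$, let $\mathcal H(q,c)$ consist of the c.d.f.'s with density
$$h(u)=\frac{\left(1+\sum_{k\ge1}\delta_k\rho_k(u)\right)^2}{1+\sum_{k\ge1}\delta_k^2},\qquad|\delta_k|\le c\,\xi_k,\qquad\xi_k=\frac1{1+\sqrt k(\ln k)^q}.$$
Bierens' space is the case $q=1$. The sieve $\mathcal H_n$ is the subset with $\delta_k=0$ for $k>n$. I will also allow $c=\infty$, in which case $\mathcal H_n$ contains every density that is the square of a polynomial of order at most $n$.

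With $E_N$ the sample mean, the estimator $\tilde\theta=(\tilde\alpha,\tilde\beta,\tilde H)$ is any measurable maximizer of
$$E_N[\ln P_J(\theta)]-\Pi(H)\quad\text{over }A\times B\times\mathcal H_{n_N}.$$
Denote $\bar t=\max(2,\kappa)$.

**Assumption 3.** $A\subset\{\alpha_1<\dots<\alpha_M\}$ and $B\subset\mathbb R^K\setminus\{0\}$ are compact. The points $(\alpha(t),\beta(t))$ for $t=\kappa$ and $t=\bar t$ are interior to $A\times B$.

**Assumption 4.** The order $n_N$ may depend on the data. It tends to infinity in probability, and $n_N\le\bar n_N$ for a nonrandom sequence with $(\ln\ln\bar n_N)^r=o(\ln N)$.

Any power of $N$ is admissible as $\bar n_N$. Assumptions 1–4 are maintained throughout.

## 3 THE COMPACT SPACE OF DISTRIBUTION FUNCTIONS

Assumption 4 in Bierens (2008) asks that $c$ be large enough for the space to contain the true $H$. A density has many square roots, so it is not obvious when such a $c$ exists.

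**THEOREM 1.** *$H^{(t)}\in\mathcal H(q,c)$ for some finite $c$ if and only if $t\nu\ge2q-1$. If $t\nu<2q-1$, then $H^{(t)}$ has positive distance from $\mathcal H(q,c)$ for each finite $c$.*

Proof: Appendix.

Consequently, if $\kappa\nu\ge1$ and $c$ is large, the present model satisfies Assumptions 1–4 in Bierens (2008).

His remaining Assumption 5 requires a finite expected penalized log-likelihood on the whole parameter space. With the moment penalty this can never hold, because every $\mathcal H(1,c)$ contains c.d.f.'s with infinite moments (see the remark after the proof of Theorem 1). For this penalty his Theorem 12 is therefore formally vacuous.

One would hope to repair it by requiring finiteness only at the true parameter and on the sieves. That weaker condition holds here: a fixed polynomial density of order $2n$ gives each interval of length $l$ a probability of at least a constant times $l^{2n+1}$, and $E[e^{|\beta'X|}]<\infty$. The next section shows that this repair is impossible.

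## 4 THE PROBABILITY LIMIT OF THE SIEVE ESTIMATOR

### 4.1 Main Result

**THEOREM 2.** *Suppose that either $c=\infty$, or $1/2<q<3/2$, $\kappa\nu\ge2q-1$ and $c$ is sufficiently large. Then $\operatorname{plim}\tilde\theta=\theta(\bar t)$. In particular,*
$$\operatorname{plim}\tilde\beta=\frac{\beta_*}{\max(2,\kappa)}.$$
*Hence $\tilde\theta$ is consistent if and only if $\mathrm{Var}(\ln V)\ge\pi^2/2$.*

If $\kappa<2$, the limit of $\tilde\beta$ is $\beta_*/2$ instead of $\beta_*/\kappa$. This limit does not depend on the distributions of $V$ and $X$, the intervals, the penalty exponent or the growth rate of $n_N$.

### 4.2 Gamma Heterogeneity

If $V$ is gamma distributed with mean one and variance $1/\nu$, then $\mathrm{Var}(\ln V)=\sum_{j\ge0}(\nu+j)^{-2}$. This expression decreases in $\nu$ and equals $\pi^2/2$ at $\nu=1/2$. Moreover,
$$\kappa^2\nu^2=\nu^2+\frac6{\pi^2}\sum_{j\ge0}\frac{\nu^2}{(\nu+j)^2}$$
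increases in $\nu$ and equals one at $\nu=1/2$. The thresholds in Theorems 1 and 2 thus coincide, which yields:

**COROLLARY 1.** *Let $V$ be gamma distributed with mean one, let $q=1$, and let $c$ be finite and sufficiently large.*

*(a) If $0<\mathrm{Var}(V)<2$, the true $H$ belongs to the parameter space, but $\operatorname{plim}\tilde\beta=\beta_*/2\neq\beta(\kappa)$.*

*(b) If $\mathrm{Var}(V)=2$, then $\tilde\theta$ is consistent.*

*(c) If $\mathrm{Var}(V)>2$, then $\tilde H$ is inconsistent.*

The case $\nu=1$ is the ordered logit model, for which $\kappa=\sqrt2$.

### 4.3 Proof of the Main Result

Write $\lambda=\ln\ln n$ and $Y=2\ln n$. Define two measures of misfit,
$$D(\theta)=E\sum_i\left(\sqrt{P_i(\theta)}-\sqrt{P_i^0}\right)^2+\Pi(H),\qquad L(\theta)=E\left[\ln\frac{P_J^0}{P_J(\theta)}\right]_++\Pi(H).$$
The cost of hiding an amount $d>0$ of variance will be measured by
$$R_n(d)=\frac d{Y^2}\,P\left[F_*(Z+a_1)\le\frac d{Y^2}\right].$$
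Let $\sigma=\max\{\beta_*'x:\|x\|\le1\}$. It is shown in Lemma A.1 that, as $n\to\infty$,
$$\ln R_n(d)\sim-(2\lambda/\sigma)^r,\qquad R_n(d)/R_n(d')\to0\ \text{ if }d<d'.\tag1$$

The first lemma disposes of the sampling error.

**LEMMA 1.** *Let $\theta_n\in A\times B\times\mathcal H_n$ be nonrandom points, defined for large $n$, with*
$$E\left(\left[\ln(P^0_J/P_J(\theta_n))\right]_+^2\right)=O\left((\ln n)^2\right).\tag2$$
*Let $n'$ be the largest power of two not exceeding $n_N$. Then $D(\tilde\theta)\le8L(\theta_{n'})+O_p(N^{-1/6})$.*

The second lemma is a lower bound. It holds for all polynomial densities, with or without bounds on the coefficients.

**LEMMA 2.** *Let $\theta_n\in A\times B\times\mathcal H_n$ along a sequence of orders $n\to\infty$.*

*(a) If $D(\theta_n)\to0$, every subsequence has a further subsequence that converges to $\theta(t)$ for some $t\ge\kappa$.*

*(b) If $D(\theta_n)\le R_n(d)$, every such limit satisfies $t\ge2$ and $\Delta(t)\le d$.*

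The third lemma is the matching construction.

**LEMMA 3.** *Let the conditions of Theorem 2 hold. For every $t>\bar t$ close enough to $\bar t$ and every $d>\Delta(t)$, there are points $\theta_n\in A\times B\times\mathcal H_n$ satisfying (2) and $L(\theta_n)=o(R_n(d))$. The required size of $c$ does not depend on $t$ or $d$. The same conclusion holds if $q=3/2$ and $\kappa\nu\ge2$, except that the required size of $c$ may then depend on $t$ and $d$.*

Proofs: Appendix.

Now fix $d>\Delta(\bar t)$, and choose $t>\bar t$ and $d'$ with $\Delta(t)<d'<d$. Apply Lemma 1 to the points that Lemma 3 provides for $t$ and $d'$. Because $\ln n'/\ln n_N\to1$ in probability, $R_{n'}(d')\le R_{n_N}(d)$ with probability tending to one. By (1) and Assumption 4, $N^{-1/6}=o_p(R_{n_N}(d))$. Hence
$$P\left[D(\tilde\theta)\le R_{n_N}(d)\right]\to1.$$
It follows from Lemma 2 that the distance from $\tilde\theta$ to the set
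$$\{\theta(s):s\ge\bar t,\ \Delta(s)\le d\}\tag3$$
converges in probability to zero. Since $\Delta$ is continuous and strictly increasing, this set shrinks to $\theta(\bar t)$ as $d\downarrow\Delta(\bar t)$. This proves Theorem 2.

## 5 HOW SMALL THE PARAMETER SPACE HAS TO BE

Every $q>1/2$ makes the bounds $\xi_k$ square summable, which is all that Bierens' compactness argument needs. Consistency under the moment penalty needs more.

**THEOREM 3.** *Let $\kappa\nu\ge2q-1$, and let $c$ be finite and sufficiently large.*

*(a) If $q>3/2$, then $\tilde\theta$ is consistent.*

*(b) If $q\le3/2$ and $\mathrm{Var}(\ln V)<\pi^2/2$, the distance from $\tilde\beta$ to $\{\beta_*/t:t\ge2\}$ converges in probability to zero, so $\tilde\beta$ is inconsistent.*

Proof: Appendix.

By Theorem 1, however, an exponent $q>3/2$ excludes the true distribution unless $\kappa\nu>2$. For a range of models, therefore, no exponent works.

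**COROLLARY 2.** *If $\kappa<2$ and $\kappa\nu\le2$, then for every $q>1/2$ the estimator $\tilde\theta$ is inconsistent for all sufficiently large $c$, including $c=\infty$. This applies in particular to the ordered logit model.*

Indeed, for finite $c$ either $\kappa\nu<2q-1$ and Theorem 1 applies, or $q\le3/2$ and Theorem 3(b) applies. The case $c=\infty$ is covered by Theorem 2.

## 6 CONCLUDING REMARKS

Two moments identify the location and scale of the ICMPH model, but they do not reliably anchor its Legendre sieve estimator. The penalty is not continuous in the sup metric, and under the conditions of Theorem 2 the likelihood exploits this discontinuity precisely when $\mathrm{Var}(\ln V)<\pi^2/2$.

The results have three limitations. First, they concern the moment penalty only, and the quantile penalty is continuous in the sup metric. Second, the failure is one of scale, so ratios of slope coefficients remain consistent in Theorem 2. Third, the argument is asymptotic in $\ln\ln n$, and it does not quantify the bias at the low orders used in applications. Bounded and discrete covariates are not covered.

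## APPENDIX: Proofs

The letter $C$ denotes positive constants that do not depend on $n$ or $N$. The notation $f\asymp g$ means that $f/g$ is bounded away from zero and infinity. Let $\chi$ be a smooth nondecreasing function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Fix $x_*$ with $\|x_*\|=1$ and $\beta_*'x_*=\sigma$.

**LEMMA A.1.** *(a) $f_*(z)\asymp\min(e^z,e^{-\nu z})$, and $|(\sqrt{f_*})^{(j)}|\le C_j\sqrt{f_*}$ for all $j$. Moreover, $F_*(z)\sim E[V]e^z$ as $z\to-\infty$, and $F_*(z-\tau)\ge e^{-\tau}F_*(z)$ for $\tau>0$.*

*(b) The log-probability that $X$ lies in the unit ball centered at $x$ is asymptotic to $-\|x\|^r$ as $\|x\|\to\infty$. As $y\to\infty$, $\ln P[\|X\|\ge y]\sim-y^r$ and $\ln P[\pm Z\ge y]\sim-(y/\sigma)^r$. Finally, (1) holds.*

*Proof:* (a) With $S=Ve^z$ we have $f_*(z)=E[Se^{-S}]$, and so $|f_*^{(j)}(z)|\le C_jE[Se^{-S/2}]$. For $z\le0$ this bound is at most $Ce^z$, while $f_*(z)\ge e^zE[Ve^{-V}]$.

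For $z\ge0$, the inequality $P[V\le v]\le Cv^\nu$ gives $E[Se^{-S/2}]\le CE[e^{-S/4}]\le Ce^{-\nu z}$. For a small fixed $\eta>0$, Assumption 1 also gives
$$f_*(z)\ge\eta e^{-1}P[\eta e^{-z}<V\le e^{-z}]\ge e^{-\nu z}/C.$$
Thus $f_*$ has the stated order and $|f_*^{(j)}|\le C_jf_*$, which implies the bound for $\sqrt{f_*}$. The claims on $F_*$ hold because $s\mapsto1-E[e^{-sV}]$ is concave, vanishes at zero, and has slope $E[V]$ there.

(b) The first two claims follow by integrating $f_X$. For the third, use $|Z|\le\sigma\|X\|$ and the unit balls centered at $\pm(y/\sigma+1)x_*$.

The solution of $F_*(z)=d/Y^2$ is $z=-2\lambda+\ln(d/(4E[V]))+o(1)$. This gives the first part of (1). Marginals of log-concave densities are log-concave (Prékopa, 1973), so $\ln P[Z\le z]$ is concave. Since $r>1$, its slope tends to infinity as $z\to-\infty$. This gives the second part. Q.E.D.

For a function $\phi$ on $\mathbb R$, define
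$$(\mathcal T\phi)(u)=\frac{\phi(\ln\ln(1/u))}{\sqrt{u\ln(1/u)}}.$$
This is an isometry from $L^2(\mathbb R)$ to $L^2(0,1)$. If $F$ has density $\phi^2$, then $H$ has density $(\mathcal T\phi)^2$. Let $\omega_q(x)=e^{-(q-1/2)x}$ for $x\ge0$, and $\omega_q(x)=(1+|x|)^{-q}$ for $x<0$.

**LEMMA A.2.** *(a) If $\phi$ is smooth and $|\phi^{(j)}|\le C_*\omega_q$ for $j=0,1,2$, then $|\langle\mathcal T\phi,\rho_k\rangle|\le CC_*\xi_k$ for $k\ge1$, where $C$ depends on $q$ only.*

*(b) Let $\phi_n\ge0$ be smooth, with $\int\phi_n^2=1$ and $\sup_n\int x^2\phi_n^2<\infty$. Suppose that each derivative of $\phi_n$, including the one of order zero, is bounded uniformly in $n$. Suppose also that $\phi_n$ is supported in $[-(1-\tau)Y-C,\lambda]$ for some $\tau\in(0,1/2)$. Put $g_n=\mathcal T\phi_n$. For large $n$, the density $h_n$ of order $n$ with coefficients*
$$\delta_k=\frac{\langle g_n,\rho_k\rangle}{\langle g_n,1\rangle+2/n},\qquad1\le k\le n,$$
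*satisfies $h_n\ge(1+3/n)^{-2}(g_n^2+n^{-2})$. The first two moments of the associated $F$ differ from those of $\phi_n^2$ by $O(1/n)$.*

*Proof:* Let $v=u(1-u)$ and $\mathcal Lg=(vg')'$. Then $\mathcal L\rho_k=-k(k+1)\rho_k$ and $|\rho_k|\le\sqrt{2k+1}$. Bernstein's inequality $\sqrt{\sin\vartheta}\,|P_k(\cos\vartheta)|\le\sqrt{2/(\pi k)}$ for the classical Legendre polynomials (Szegő, 1975, Theorem 7.3.3) gives $|\rho_k|\le v^{-1/4}$.

(a) For $j\ge1$ the $j$-th derivatives of $\ln u$ and $\ln\ln(1/u)$ are $O(v^{-j})$. Considering $u\to0$ and $u\to1$ separately, it follows that $g=\mathcal T\phi$ satisfies
$$|g^{(j)}(u)|\le CC_*v^{-1/2-j}(\ln(1/v))^{-q},\qquad j=0,1,2.$$
The case $k=1$ is immediate. For $k\ge2$, split $g=g_1+g_2$ with $g_2=g\,\chi(k^2v-1)$. The function $g_2$ obeys the same derivative bounds and vanishes for $v\le k^{-2}$. Hence
$$|\langle g_1,\rho_k\rangle|\le CC_*\sqrt k\int_{v\le2/k^2}v^{-1/2}(\ln(1/v))^{-q}du,$$
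$$|\langle g_2,\rho_k\rangle|=\frac{|\langle\mathcal Lg_2,\rho_k\rangle|}{k(k+1)}\le\frac{CC_*}{k^2}\int_{v\ge1/k^2}v^{-7/4}(\ln(1/v))^{-q}du.$$
Both bounds are at most $CC_*k^{-1/2}(\ln k)^{-q}$.

(b) In the same way, $|g_n^{(j)}|\le C_jv^{-1/2-j}$ for all $j$. On the support of $g_n$ we have $v\ge n^{-2(1-\tau)}/C$. For every integer $j\ge1$, therefore,
$$|\langle g_n,\rho_k\rangle|\le k^{-2j}\sup|\mathcal L^jg_n|\le C_jk^{-2j}n^{(1-\tau)(2j+1)}.$$
So the Legendre partial sum of order $n$ approximates $g_n$ uniformly with error $O(n^{5/2-2j\tau})$. For a large fixed $j$ this error is eventually below $1/n$.

Add $2/n$ to the partial sum and call the result $p$. Then $g_n+1/n\le p\le g_n+3/n$ and $1\le\|p\|_2\le1+3/n$. Thus $h_n=p^2/\|p\|_2^2$ has the stated lower bound, and $|h_n-g_n^2|\le C(1+g_n+g_n^2)/n$. The moment claim follows from the Schwarz inequality and $\int_0^1(\ln\ln(1/u))^4du<\infty$. Q.E.D.

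One consequence will be used twice. For $(\alpha,\beta)\in A\times B$, let $Q_i$ and $P_i$ be the cell probabilities under $g_n^2$ and $h_n$. Each cell is an interval in $[0,1]$ of length at least $\exp(-Ce^{|\beta'X|})$. Hence
$$\left[\ln\frac{P_i^0}{P_i}\right]_+\le\frac6n+\min\left\{\left[\ln\frac{P_i^0}{Q_i}\right]_+,\ C\left(\ln n+e^{|\beta'X|}\right)\right\}.\tag4$$
Because $X$ has exponential moments of all orders, (4) implies (2).

**Proof of Theorem 1.** If $t\nu\ge2q-1$, then by Lemma A.1 the positive square root $\phi^{(t)}$ of the density of $F^{(t)}$ satisfies the condition of Lemma A.2(a). Take $\delta_k=\langle\mathcal T\phi^{(t)},\rho_k\rangle/\langle\mathcal T\phi^{(t)},1\rangle$.

Conversely, let $H\in\mathcal H(q,c)$, and let $I\subset[0,1]$ be an interval of length $l\le1/2$. Split the Legendre series at $m=\lceil l^{-1/4}\rceil$. Since $\sum_{k\le m}\rho_k^2\le(m+1)^2$,
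$$\int_Ih\le2(m+1)^2l+2c^2\sum_{k>m}\xi_k^2\le C(\ln(1/l))^{1-2q}.$$
Thus, uniformly over $\mathcal H(q,c)$ and $y\ge1$,
$$F(-y)\le Cy^{1-2q},\qquad1-F(y)\le Ce^{-(2q-1)y}.\tag5$$
But $1-F^{(t)}(y)\asymp e^{-t\nu y}$. If $t\nu<2q-1$, this strictly violates (5) at some fixed $y$. Q.E.D.

*Remark.* Let $\phi(x)=\chi(-x)/\sqrt{1+x^2}$. By Lemma A.2(a), the density proportional to $(1+\eta\mathcal T\phi)^2$ belongs to $\mathcal H(1,c)$ for small $\eta>0$. The associated $F$ has infinite first and second absolute moments.

**Proof of Lemma 1.** Following van de Geer (1993), consider
$$\Psi_\theta=\ln\frac{P_J(\theta)+P_J^0}{2P_J^0}.$$
I will show first that
$$\sup_\theta|(E_N-E)\Psi_\theta|=O_p(N^{-1/6}).\tag6$$
Fix $\delta\in(0,1)$. Since $|\Psi_\theta|\le\ln(2/P_J^0)$, the observations with $P^0_J<\delta$ contribute at most $C\sqrt\delta$ to the expected supremum.

On the remaining observations, $\Psi_\theta+\ln2$ is a function of $P_J(\theta)$ that vanishes at zero and has Lipschitz constant at most $1/\delta$. Each $P_i(\theta)$, as a function of $X$, is a difference of two mixtures of indicators of half-spaces. Half-spaces form a Vapnik–Chervonenkis class, so the expected Rademacher supremum of these functions is $O(N^{-1/2})$. See van der Vaart and Wellner (1996, Sections 2.6 and 2.14). By symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), these observations contribute at most $C\delta^{-1}N^{-1/2}$. The choice $\delta=N^{-1/3}$ gives (6).

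Next, put $\bar P_i=(P_i(\theta)+P_i^0)/2$. The inequality $\ln x\le2(\sqrt x-1)$ yields
$$E\Psi_\theta\le-E\sum_i\left(\sqrt{\bar P_i}-\sqrt{P_i^0}\right)^2\le-\frac1{16}E\sum_i\left(\sqrt{P_i(\theta)}-\sqrt{P_i^0}\right)^2.\tag7$$
On the other hand, by the concavity of the logarithm and the optimality of $\tilde\theta$,
$$2E_N\Psi_{\tilde\theta}\ge E_N\ln\frac{P_J(\tilde\theta)}{P_J^0}\ge\Pi(\tilde H)-\Pi(H_{n'})-E_N\left[\ln\frac{P_J^0}{P_J(\theta_{n'})}\right]_+.\tag8$$
There are $O(\ln\bar n_N)$ possible values of $n'$. By (2), replacing the last $E_N$ by $E$ changes (8) by $O_p((\ln\bar n_N)^2N^{-1/2})=o_p(N^{-1/6})$. Combining (6), (7) and (8) proves the lemma. Q.E.D.

**Proof of Lemma 2.** Write $\theta_n=(\alpha_n,\beta_n,H_n)$, with associated c.d.f. $F_n$.

*Step 1: Part (a).* Because $\Pi(H_n)\to0$, the first two moments of $F_n$ converge to their prescribed values. Along a subsequence, therefore, $(\alpha_n,\beta_n)\to(\alpha,\beta)$ and $F_n\to F$ weakly, where $F$ has mean $-\gamma$ and variance at most $\pi^2/6$.

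Since $\beta\ne0$, the points $\beta'x+\alpha_i$ are continuity points of $F$ for almost all $x$. The density $f_X$ is positive everywhere, so Fatou's lemma gives
$$F(\beta'x+\alpha_i)=F_*(\beta_*'x+a_i)\quad\text{a.e.},\qquad i=1,\dots,M.$$
As $F_*$ is strictly increasing, $\beta_*'x$ is a.e. a nondecreasing function of $\beta'x$. Hence $\beta=\beta_*/t$ for some $t>0$, and $F$ is the c.d.f. of $(W-a_i)/t+\alpha_i$. Its mean forces $\alpha=\alpha(t)$, and its variance forces $t\ge\kappa$. The convergence of $F_n$ is uniform because $F=F^{(t)}$ is continuous.

For part (b), let $\theta_n\to\theta(t)$ and $D(\theta_n)\le R_n(d)$. The density of $H_n$ is at most $\sum_{k\le n}\rho_k^2\le(n+1)^2$, so
$$F_n(-y)\le(n+1)^2e^{-y},\qquad1-F_n(y)\le(n+1)^2\exp(-e^y).\tag9$$

*Step 2: $t\ge2$.* Fix $\eta>0$, and let $X$ lie in the unit ball centered at $(1+\eta)t\lambda x_*/\sigma$. For large $n$ we have $\beta_n'X+\alpha_{n,M}\ge\lambda+2$ there, so that $P_{M+1}(\theta_n)\le n^{-4}$ by (9). However, $P^0_{M+1}\ge e^{-C\lambda}$ by Lemma A.1. Therefore
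$$D(\theta_n)\ge\exp\left(-(1+o(1))\left((1+\eta)t\lambda/\sigma\right)^r\right).$$
Comparison with (1) gives $(1+\eta)t\ge2$. Now let $\eta\downarrow0$.

*Step 3: Moderate tails.* Let $y_0\le y\le\sqrt\lambda$, with $y_0$ a large constant. The unit ball centered at $-tyx_*/(2\sigma)$ has probability at least $\exp(-C\lambda^{r/2})$. On this ball, for large $n$,
$$\beta_n'X+\alpha_{n,1}\ge-y,\qquad Z=-ty/2+O(1).$$
Thus $P_1(\theta_n)\ge F_n(-y)$ and $P_1^0\le Ce^{-ty/2}$, which implies
$$\sqrt{F_n(-y)}\le Ce^{-ty/4}+\left(D(\theta_n)\exp(C\lambda^{r/2})\right)^{1/2}.$$
By (1), the last term is eventually below $e^{-\sqrt\lambda}\le e^{-y}$. The opposite ball and the last cell give the corresponding bound for $1-F_n(y)$. Hence, for some $\eta>0$ and all large $n$,
$$F_n(-y)+1-F_n(y)\le Ce^{-\eta y},\qquad0\le y\le\sqrt\lambda.\tag{10}$$

*Step 4: The hidden mass.* Split the integral
$$\int x^2dF_n=\int_0^\infty2y\left[F_n(-y)+1-F_n(y)\right]dy$$
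at $\sqrt\lambda$ and $\lambda^2$. By (10) and dominated convergence, the first part tends to $\int x^2dF^{(t)}$. By monotonicity and (10), the second part is at most $C\lambda^4e^{-\eta\sqrt\lambda}\to0$.

In the third part, (9) shows that the right tail contributes $o(1)$. So does the left tail beyond $y=Y+\sqrt Y$. What remains is at most $(Y+\sqrt Y)^2F_n(-\lambda^2)$. Since the whole integral tends to $\int x^2dF^{(t)}+\Delta(t)$, we obtain
$$\liminf Y^2F_n(-\lambda^2)\ge\Delta(t).$$

*Step 5: $\Delta(t)\le d$.* Suppose not, and choose $d<d_1<d_2<\Delta(t)$. Consider the event
$$F_*(Z+a_1)\le d_1/Y^2,\qquad\beta_n'X+\alpha_{n,1}\ge-\lambda^2.$$
On this event $P_1^0\le d_1/Y^2$, whereas $P_1(\theta_n)\ge d_2/Y^2$ for large $n$ by Step 4. The second inequality defining the event fails with probability at most $\exp(-\lambda^{2r}/C)=o(R_n(d_1))$. Consequently $D(\theta_n)\ge R_n(d_1)/C$. By (1) this contradicts $D(\theta_n)\le R_n(d)$. Q.E.D.

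**Proof of Lemma 3.** Let $\bar t<t\le\bar t+1$ be such that $(\alpha(t),\beta(t))$ is interior to $A\times B$. Fix $t_1\in(2,t)$, and fix $\tau\in(0,1/14)$ with $\Delta(t)/(1-7\tau)<d$.

*Step 1: A modification of $f_*$.* For $d_n\in[\Delta(t)/2,\ \Delta(t)/(1-7\tau)]$, to be chosen below, define
$$F_*(z_L)=d_n/Y^2,\qquad z_R=t_1\lambda.$$
Then $z_L=-2\lambda+O(1)$. Let $w_0\ge0$ be a fixed smooth nonzero function supported in $(1,2)$, and define the multiplier
$$m(z)=\begin{cases}\chi(z+\lambda^2)\left[\sqrt\tau+(1-\sqrt\tau)\,\chi\!\left(\dfrac{z-z_L+\tau}\tau\right)\right],&z\le0,\\[2mm]1-\chi(z-z_R)+\zeta\,w_0(z-z_R),&z>0.\end{cases}$$
Here $\zeta\ge0$ is chosen such that $\int_{z_R}^\infty f_*m^2=\int_{z_R}^\infty f_*$. By Lemma A.1, $\zeta$ is bounded by a constant that does not depend on $n$, $t$ or $\tau$. Note that $m=1$ on $[z_L,z_R]$.

The mass removed on the left, $\varepsilon=\int_{-\infty}^{z_L}f_*(1-m^2)$, satisfies
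$$(1-\tau)e^{-\tau}d_n/Y^2\le(1-\tau)F_*(z_L-\tau)\le\varepsilon\le d_n/Y^2.\tag{11}$$
Let $w\ge0$ be smooth and supported in $[1-2\tau,1-\tau]$, with $\int w^2=1$. Put
$$\psi_n(z)=\sqrt{f_*(z)}\,m(z)+\sqrt{\frac\varepsilon{tY}}\;w\!\left(-\frac z{tY}\right).$$
For large $n$ the two terms have disjoint supports, so $\psi_n^2$ is a density. Let $W_n$ have this density, with mean $\mu_n$.

*Step 2: Matching the moments.* Uniformly in $d_n$, the first two moments of $f_*m^2$ converge to those of $f_*$. The remote component contributes $O(1/Y)$ to the mean, so $\mu_n\to\mu$. By (11) it contributes between $(1-6\tau)t^2d_n$ and $t^2d_n$ to the second moment.

The target variance is $t^2\pi^2/6=\mathrm{Var}(W)+t^2\Delta(t)$. For large $n$, $\mathrm{Var}(W_n)$ is below this target at the lower endpoint of the range of $d_n$ and above it at the upper endpoint. By continuity we can choose $d_n$ such that the target is met exactly.

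Let $\phi_n^2$, with $\phi_n\ge0$, be the density of $(W_n-\mu_n)/t-\gamma$. It satisfies both moment conditions. Because $t_1<t$, the function $\phi_n$ meets the conditions of Lemma A.2(b). Let $H_n$ be the c.d.f. provided by that lemma, and define $\theta_n=(\alpha_n,\beta(t),H_n)$ with $\alpha_{n,i}=(a_i-\mu_n)/t-\gamma$. Then $(\alpha_n,\beta(t))\in A\times B$ for large $n$, $\Pi(H_n)=O(n^{-2})$, and (2) holds.

*Step 3: The coefficient bounds.* This step is only needed if $c<\infty$. Consider $\phi_n^{(j)}(x)/\omega_q(x)$ for $j\le2$, where $x=(z-\mu_n)/t-\gamma$.

For $z\ge z_L$ this ratio is bounded independently of $t$ and $\tau$, by Lemma A.1 and $t\nu\ge2q-1$. For $-\lambda^2\le z\le z_L$ it tends to zero uniformly, because the numerator is at most $C_\tau e^{z/2}$. On the support of the remote component the numerator is at most $C_\tau Y^{-3/2}$ and the denominator is of order $Y^{-q}$. There the ratio tends to zero if $q<3/2$, and it is bounded by a constant depending on $\tau$ if $q=3/2$.

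Moreover, $\phi_n\to\phi^{(t)}$ in $L^2$, so $\langle\mathcal T\phi_n,1\rangle\to\langle\mathcal T\phi^{(t)},1\rangle$. The limit is bounded away from zero on $[\bar t,\bar t+1]$. Lemma A.2 now gives $H_n\in\mathcal H_n$ for large $n$, with the stated dependence of $c$.

*Step 4: The loss.* The probabilities $Q_i$ in (4) are those that $W_n$ assigns to the intervals with endpoints $Z+a_i$. Consider the event $\Omega_n=\{|Z|+\max_i|a_i|\le t_1\lambda\}$, on which all these endpoints lie in $[-\lambda^2+1,z_R]$.

The c.d.f. of $W_n$ equals $F_*$ on $[z_L,z_R]$. On $[-\lambda^2+1,z_L]$ it exceeds $F_*$ by an amount between $0$ and $\varepsilon$, and its density is at least $\tau f_*$. Hence, on $\Omega_n$, $Q_i=P_i^0$ for all $i$ unless $Z+a_1<z_L$. In the latter case $Q_i\ge\tau P_i^0$ and $Q_i\ge P_i^0-\varepsilon$, so that
$$P_i^0\left[\ln\frac{P_i^0}{Q_i}\right]_+\le\frac{P_i^0}{Q_i}\,[P_i^0-Q_i]_+\le\frac\varepsilon\tau.$$
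By (4) and (11), the contribution of $\Omega_n$ to $L(\theta_n)$ is at most $6/n+CR_n(d_n)$.

Off $\Omega_n$, use the second bound in (4). By Lemma A.1, and Hölder's inequality with exponent arbitrarily close to one on the indicator, this contribution is at most
$$6/n+\exp\left(-(1+o(1))(t_1\lambda/\sigma)^r\right).$$
Since $t_1>2$ and $\sup_nd_n<d$, it follows from (1) that all these terms, as well as $\Pi(H_n)$, are $o(R_n(d))$. Q.E.D.

**Proof of Theorem 3.** (a) Let $\psi_n$ be proportional to
$$\sqrt{f_*(z)}\,\chi(z+\lambda^2)\left(1-\chi(z-\lambda/2)\right),$$
with $\int\psi_n^2=1$. Let $\phi_n^2$, with $\phi_n\ge0$, be the density obtained from $\psi_n^2$ by the substitution $x=(z-\mu)/\kappa-\gamma$.

Because $\kappa\nu\ge2q-1$, both parts of Lemma A.2 apply, and $\phi_n\to\phi^{(\kappa)}$ in $L^2$. For large $c$ this gives $H_n\in\mathcal H_n$ with $\Pi(H_n)\to0$. Put $\theta_n=(\alpha(\kappa),\beta(\kappa),H_n)$.

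By Lemma A.1, $Q_i\ge(1-o(1))P_i^0$ uniformly on $\{|Z|\le\lambda/4\}$. The complement contributes $o(1)$ to $L(\theta_n)$, by the second bound in (4) and the Schwarz inequality. Thus $L(\theta_n)\to0$, and Lemma 1 gives $\operatorname{plim}D(\tilde\theta)=0$.

By Lemma 2(a), any sequence of sieve points with $D\to0$ has subsequential limits only of the form $\theta(t)$. Since $q>3/2$, the bounds (5) make $x^2$ uniformly integrable over $\mathcal H(q,c)$. Hence the variance condition passes to the limit, so that $\Delta(t)=0$ and $t=\kappa$.

(b) For $q<3/2$ this follows from Theorem 2. For $q=3/2$, fix one choice of $t$, $d'$ and $d$ in the proof of Theorem 2, and take $c$ as large as Lemma 3 requires for this choice. The argument leading to (3) is unchanged, and every point of (3) has $s\ge2>\kappa$. Q.E.D.
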